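# Drift estimation for reflected stochastic processes from widely spaced observations of the state and the regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reflected diffusion in an interval ($d=1$) or a square ($d=2$), with unknown drift and unknown scalar volatility, is inspected $n$ times at step $\Delta\ge1$. As in the Nadaraya–Watson scheme of Han and Zhang, each inspection records the state and the cumulative regulators. We ask how large $\Delta$ can be. For coefficients of smoothness $s\ge1$, we prove that the minimax risk for the drift at an interior point has exact order
$$\min(1,\Delta/n)^{s/(2s+4+d)},$$
uniformly in $n$ and $\Delta$. Hence uniformly consistent estimation is possible if and only if $\Delta=o(n)$. Without the regulators it is impossible once $\Delta$ exceeds a multiple of $\log n$. The drift need not be a gradient. For $d\ge3$ the same rate holds under a rank condition, which we show to be generic.

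**Keywords:** Reflected stochastic processes; Regulators; Discrete observations; Non-reversible diffusion; Minimax rate

## 1. Introduction

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$, and let $D=[0,1]^d$. We consider the process $X$ in $D$ whose coordinates have two-sided reflecting barriers:
$$
dX^i_t=b_i(X_t)\,dt+\sigma(X_t)\,dW^i_t+dL^i_t-dR^i_t,\qquad i=1,\dots,d. \tag{1}
$$
The regulators $L^i$ and $R^i$ are continuous, nondecreasing and start from zero. They grow only when $X^i=0$ and $X^i=1$, respectively. For Lipschitz coefficients there is a unique strong solution [18]. Both $b:D\to\mathbb R^d$ and $\sigma:D\to(0,\infty)$ are unknown. With $Y=(L^1,R^1,\dots,L^d,R^d)$, the data are
$$
(X_{t_k},Y_{t_k}),\qquad t_k=k\Delta,\quad k=0,\dots,n. \tag{2}
$$

In queueing and storage models, the regulators represent accumulated idle capacity and accumulated overflow [12]. They are counters, which keep running between inspections.

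Han and Zhang [11] use the data (2), with $d=1$ and constant $\sigma$, to build a Nadaraya–Watson (N-W) estimator of $b$. They require $\Delta\to0$, and they use the regulators to remove the reflection from the increments of $X$. We ask the opposite question: *how rarely can one inspect the process, given that the counters are read?*

If $d=1$ and $\sigma$ is known, the invariant density already determines $b$. This fails as soon as $\sigma$ is unknown or $d\ge2$. The remaining information in the sampled states then decays exponentially in $\Delta$. We show that with the regulators it decays only like $1/\Delta$. Over a time span $T=n\Delta$, the drift can therefore be estimated exactly when $n/\sqrt T\to\infty$. Without the regulators, at least a constant multiple of $T/\log T$ inspections is needed.

Earlier work at low frequency observes the states only and keeps the time scale of the sampling fixed. For $d=1$, Gobet, Hoffmann and Reiß [10] obtain the minimax $L^2$ rate $n^{-s/(2s+5)}$ by estimating an eigenfunction of the transition operator. Chorowski and Trabs [6] extend this to random sampling times. For $d\ge2$, Nickl [16] treats reversible generators $\operatorname{div}(f\nabla)$, with logarithmic rates in general and polynomial rates under a spectral hypothesis. The kernel estimator of a general drift in [5] requires $\Delta\to0$.

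Two other lines of work are close to ours. Steps $\Delta\to\infty$ were studied for compound Poisson processes by Duval and Hoffmann [8], and Duval [7] showed that consistent estimation fails there when $\Delta$ grows faster than $\sqrt T$. That obstruction comes from the central limit theorem, as does ours. Newton and Vega Coso [14] recover the coefficients of a scalar diffusion from independent exit experiments, by differentiating two regression functions that solve boundary value problems. Our last estimation step is of the same kind. We have not found earlier minimax results for (2) with unbounded $\Delta$.

Several of our tools are borrowed. The Poisson equation for the regulators comes from their central limit theory [9, 22]. The planar rank argument belongs to the Radó–Kneser–Choquet circle of ideas; see [1]. The lower bound uses the splitting of Markov additive processes [15], its regularizing effect [3], and a Harnack inequality with a power, of the type introduced in [21].

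Section 2 gives the assumptions, the estimator and the main results. Section 3 contains the proofs. Section 4 gives examples, and Section 5 concludes.

## 2. Main Results

### 2.1 Notation and Assumptions

Put $a=\sigma^2/2$, $\theta=(a,b)$ and $\mathcal A=a\nabla^2+b\cdot\nabla$, where $\nabla^2$ is the Laplacian. We write $\partial^jf$ for the tensor of derivatives of order $j$. The semigroup of $X$ is $P_t$, and its transition density is $p_t$. The Hölder norm $\|f\|_s$ is the maximum of the sup norms of the derivatives up to order $\lceil s\rceil-1$ and of the $(s+1-\lceil s\rceil)$-Hölder constants of the highest ones. Thus $s=1$ is the Lipschitz case.

The following conditions are in force throughout.

1. The numbers $s\ge1$ and $M\ge2$ are fixed, and $\theta$ belongs to
$$\Theta=\{(a,b):\ a\ge1/M,\ \|a\|_s\le M,\ \max_i\|b_i\|_s\le M\}.$$
2. $X_0$ has the invariant law.
3. The point $x\in(0,1)^d$ is fixed, while $n\ge1$ and $\Delta\ge1$ are arbitrary.

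Fix a closed cube $B\subset(0,1)^d$ centred at $x$. The positive constants $c,c_0,C,\lambda$ depend only on $d,s,M,B$. In particular they do not depend on $\theta$, $n$ or $\Delta$. The values of $c$ and $C$ may change from line to line. Number the faces of $D$ so that $Y^j$ grows on face $j$.

**Lemma 1.**

(a) *$X$ has a unique invariant density $\pi$, and $c_0\le p_t\le C$ for $t\ge1/2$. For $t\ge1$,*
$$|p_t(z,z')-\pi(z')|\le Ce^{-\lambda t},\qquad \|P_tg\|_{C^2(B)}\le C\|g\|_{L^1(D)}.$$

(b) *For $j=1,\dots,2d$ there are $\gamma_j\in(0,C]$ and a function $\chi_j$ with $\int\chi_j\pi=0$ such that*
$$
\mathcal A\chi_j=\gamma_j\ \text{ in }D,\qquad \partial_{\mathbf n}\chi_j=1\ \text{ on face }j,\qquad \partial_{\mathbf n}\chi_j=0\ \text{ on the other faces}, \tag{3}
$$
*where $\mathbf n$ is the outward normal. The $\chi_j$ are bounded in $W^{2,p}(D)$ for each $p<\infty$, uniformly over $\Theta$. The process*
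$$
Y_t-\gamma t+\chi(X_t)-\chi(X_0) \tag{4}
$$
*is a continuous martingale with brackets $\int_0^t(2a\nabla\chi_j\cdot\nabla\chi_l)(X_{t'})\,dt'$.*

(c) *For every cube $I\subset B$ of side $h$ there is a polynomial $q$ of degree at most $\lfloor s\rfloor+2$ with*
$$\sup_I|\partial^j(\chi-q)|\le Ch^{s+2-j},\qquad j=0,1,2.$$

We call $\chi$ the *corrector*. By (4),
$$
\mathbb E_zY_t=\gamma t+\chi(z)-P_t\chi(z). \tag{5}
$$
For $d=1$, the regression function behind the N-W estimator of [11] is therefore
$$
\frac{\mathbb E_z[X_\Delta-z-L_\Delta+R_\Delta]}{\Delta}
=\gamma_R-\gamma_L+\frac{\chi_R(z)-\chi_L(z)-z+\mathbb EX_0}{\Delta}+O(e^{-\lambda\Delta}).
$$
It flattens as $\Delta$ grows, but the starting point leaves a trace of order $1/\Delta$. We estimate this trace for each regulator separately.

Let $\Gamma_\theta$ be the $2d\times(d+1)$ matrix with rows $(\nabla^2\chi_j(x),\nabla\chi_j(x)^\top)$. At the point $x$, (3) reads
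$$
\Gamma_\theta\,\theta(x)=\gamma. \tag{6}
$$

We use the local polynomial version of the N-W estimator. Given pairs $(U_i,Z_i)_{i\le m}$ and a cube $I$, let the vector $\varphi$ list an $L^2(I)$-orthonormal basis of the polynomials of degree at most $\lfloor s\rfloor+2$, extended by zero outside $I$. Put $\hat G=m^{-1}\sum_i\varphi(U_i)\varphi(U_i)^\top$. If the least eigenvalue of $\hat G$ is at least $c_0/2$, the *fit on $I$* is the least squares polynomial for the pairs with $U_i\in I$. Otherwise the fit is zero.

Let $N=n/\Delta$. If $N$ is below a sufficiently large constant, the estimator is zero. Otherwise, divide $B$ into equal cubes of side $h\asymp N^{-1/(2s+4+d)}$, and put $n_1=\lfloor n/3\rfloor$ and $J=\lceil\log^2N\rceil$.

*Step 1 (centring).* Put $\hat\gamma=Y_{t_{n_1}}/t_{n_1}$ and $\hat Y_k=Y_{t_k}-\hat\gamma t_k$.

*Step 2 (pilot).* For $i\le\lfloor n_1/(J+1)\rfloor$, put $k_i=n_1+1+(i-1)(J+1)$ and
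$$U_i=X_{t_{k_i}},\qquad Z_i=\hat Y_{k_i+J}-\hat Y_{k_i}.$$
Define $\tilde\chi$ on $B$ by fitting these pairs on each small cube.

*Step 3 (refinement).* Put $\tau_0=2n_1$ and $m=\lfloor c_0|B|n/12\rfloor$. For $i\le m$, now put $k_i=\tau_{i-1}+1$, $\tau_i=\min\{k>k_i:X_{t_k}\in B\}$ and
$$U_i=X_{t_{k_i}},\qquad Z_i=\hat Y_{\tau_i}-\hat Y_{k_i}+\tilde\chi(X_{t_{\tau_i}}).$$
Let $\hat\chi$ be the fit of these pairs on a small cube containing $x$. If $\tau_m>n$, put $\hat\chi=0$.

*Step 4 (inversion).* Form $\hat\Gamma$ from the derivatives of $\hat\chi$ at $x$. Let $(\hat a_n(x),\hat b_n(x))$ be the minimizer of least norm of $|\hat\Gamma v-\hat\gamma|$ over $v\in[-M,M]^{d+1}$.

Step 3 removes the logarithmic loss in the pilot.

### 2.2 Asymptotic behavior of the estimator

Define
$$r_{n,\Delta}=\min(1,\Delta/n)^{s/(2s+4+d)}.$$

The first result shows that (6) determines the coefficients in dimensions one and two.

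**Theorem 2.** *Let $d\le2$. There is $\kappa>0$ such that $|\Gamma_\theta v|\ge\kappa|v|$ for all $\theta\in\Theta$ and $v\in\mathbb R^{d+1}$.*

The rate of convergence of the estimator follows.

**Theorem 3.** *Let $d\le2$. For all $n\ge1$ and $\Delta\ge1$,*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\big[|\hat b_n(x)-b(x)|^2+|\hat a_n(x)-a(x)|^2\big]\le Cr_{n,\Delta}^2 .$$

For the drift, neither the exponent nor the dependence on $\Delta$ can be improved.

**Theorem 4.** *For every $d$, all $n\ge1$ and $\Delta\ge1$, and every estimator $\check b$ based on (2),*
$$\sup_{\theta\in\Theta}\mathbb E_\theta|\check b-b(x)|\ge c\,r_{n,\Delta}.$$
*For $d\ge2$ this holds even if it is known that $a\equiv1$ and $\operatorname{div}b=0$.*

Thus, for $d\le2$, uniformly consistent estimators exist if and only if $\Delta/n\to0$. The regulators are essential for this.

**Theorem 5.** *For every $d$, if $\Delta\ge C\log(n+1)$, then every estimator $\check b$ based only on $(X_{t_k})_{k\le n}$ satisfies $\sup_{\theta\in\Theta}\mathbb E_\theta|\check b-b(x)|\ge c$.*

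### 2.3 Results of an extension

Let $\Theta_\kappa$ be the set of $\theta\in\Theta$ for which the least singular value of $\Gamma_\theta$ is at least $\kappa$.

**Theorem 6.** *Let $d\ge3$. For all sufficiently small $\kappa>0$, Theorems 3 and 4 hold with $\Theta_\kappa$ in place of $\Theta$, and with $C/\kappa^2$ in place of $C$. The set $\bigcup_{\kappa>0}\Theta_\kappa$ is open and dense in $\Theta$ for the uniform norm. More precisely, for each $(a,b)\in\Theta$ it contains $(a,tb)$ for all but finitely many $t\in[0,1]$.*

**Remark 1.** The estimator does not use $\kappa$. We do not know whether $\Gamma_\theta$ can lose rank when $d\ge3$. The planar argument should not be expected to extend, because Jacobians of harmonic coordinates can change sign in dimension three [4].

## 3. Proofs of the Main Results

**Proof of Lemma 1.** Extend $a$ evenly across the faces of $D$. Extend $b_i$ oddly in the $i$th coordinate and evenly in the others. This gives an operator on the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$, with Lipschitz $a$ and bounded $b$. By Tanaka's formula and uniqueness, folding its diffusion back onto $D$ gives $X$.

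(a) We have $\mathcal A=\operatorname{div}(a\nabla)+(b-\nabla a)\cdot\nabla$. A uniformly elliptic operator of this form with bounded coefficients has two-sided Gaussian heat kernel bounds on bounded time intervals [2]. Hence $c_0\le p_{1/2}\le C$. The semigroup property and Doeblin's argument give the other bounds on $p_t$. The interior parabolic Schauder estimate [13] gives
$$\|P_tg\|_{C^2(B)}\le C\|P_{t-1/2}g\|_\infty\le C\|g\|_{L^1}.$$

(b) Take $q_j(z)=z_i^2/2$ for the face $z_i=1$, and $q_j(z)=(1-z_i)^2/2$ for the face $z_i=0$. Put
$$\gamma_j=\int\pi\,\mathcal Aq_j,\qquad v_j=\int_0^\infty P_t(\mathcal Aq_j-\gamma_j)\,dt,\qquad \chi_j=q_j+v_j-\int q_j\pi .$$
By (a), $v_j$ is bounded. Its even extension solves $\mathcal Av_j=\gamma_j-\mathcal Aq_j$ on $\mathbb T$, with the right side also extended evenly. It is therefore bounded in $W^{2,p}(\mathbb T)$, and it has zero normal derivative on $\partial D$. This proves (3).

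Itô's formula for $q_j$ and the Itô–Krylov formula for $v_j$ give (4). The same argument gives (4) and (5) for any solution of (3) that lies in all $W^{2,p}$. So (3) determines $\gamma$, and it determines $\chi$ up to constants.

We have $\gamma_j=\mathbb EY^j_1\ge0$. If $\gamma_j=0$, then $Y^j\equiv0$ and $\chi_j(X_t)$ is a bounded martingale. Its expected bracket is linear in $t$, so $\nabla\chi_j=0$. This contradicts (3).

(c) We have $\nabla^2\chi=(\gamma-b\cdot\nabla\chi)/a$. Locally, inverting the Laplacian gains two derivatives in each Hölder–Zygmund space $C^t_*$ with $t>0$ [19]. By iteration, $\chi$ is bounded in $C^{s+2}_*$ near $B$. The claim is the standard local polynomial approximation property of this space. For noninteger $s$, it is Taylor's theorem. $\square$

We now prepare some lemmas. The first one serves the upper bound.

**Lemma 7.** *Let $(U_i,Z_i)_{1\le i\le m}$ be adapted to a filtration $(\mathcal G_i)_{i\ge0}$. Suppose that, given $\mathcal G_{i-1}$, the variable $U_i$ has a density between $c_0$ and $C$ on $D$. Suppose also that*
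$$\mathbb E[Z_i\mid\mathcal G_{i-1},U_i]=f(U_i),\qquad \mathbb E\big[|Z_i-f(U_i)|^2\mid\mathcal G_{i-1},U_i\big]\le v.$$
*Let $\hat f$ be the fit on a cube $I$ of side $h$, and let $E$ be the event that the least eigenvalue of $\hat G$ is at least $c_0/2$. Then $\mathbb P(E^c)\le C/(mh^d)$. For each polynomial $q$ of degree at most $\lfloor s\rfloor+2$ and each $j\le2$,*
$$\mathbb E\Big[\sup_I|\partial^j(\hat f-q)|^2\,1_E\Big]\le Ch^{-2j}\Big(\sup_I|f-q|^2+\frac v{mh^d}\Big).$$

**Proof.** By scaling, $|\partial^j\varphi|^2\le Ch^{-d-2j}$ on $I$. The compensator of $\hat G$ is at least $c_0\mathrm{Id}$. The difference between $\hat G$ and its compensator is an average of martingale differences, with second moment at most $Cm^{-1}\int|\varphi|^4\le C/(mh^d)$. Chebyshev's inequality gives the first claim.

On $E$, the coefficient vector of $\hat f-q$ is $\hat G^{-1}m^{-1}\sum_i\varphi(U_i)(Z_i-q(U_i))$. The part due to $Z_i-f(U_i)$ has second moment at most $Cv/m$ on $E$. Least squares is a contraction in the empirical norm, so the part due to $f-q$ has squared length at most
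$$Cm^{-1}\sum_i1_I(U_i)\sup_I|f-q|^2.$$
The mean of this is at most $Ch^d\sup_I|f-q|^2$. Multiplying by $Ch^{-d-2j}$ finishes the proof. $\square$

The remaining lemmas serve the lower bound. We construct two models with the same invariant law, whose regulators have the same mean and asymptotic covariance. We compare them first over a time of order one, and then over time $\Delta$.

Fix a smooth $\psi$ supported in the unit ball, orthogonal to all polynomials of degree at most two, with $\partial_1\psi(0)\ne0$. Put $\psi_h(z)=\delta h^{s+1}\psi((z-x)/h)$, and let $O_h$ be the ball of radius $h$ about $x$. Consider the generators $\operatorname{div}(A_\pm\nabla)$, where
$$
A_\pm=\frac1{1\pm\psi_h}\quad(d=1),\qquad\quad A_\pm=\mathrm{Id}\pm\psi_h\,(e_1e_2^\top-e_2e_1^\top)\quad(d\ge2).
$$
For $d=1$ the coefficients are $\theta_\pm=(A_\pm,A_\pm')$. For $d\ge2$ they are $a\equiv1$ and $b_\pm=\pm(-\partial_2\psi_h,\partial_1\psi_h,0,\dots,0)$. Fix $\delta$ and $h_0$ small. For $h\le h_0$ we then have $O_h\subset B$, $|\psi_h|\le1/2$, $\theta_\pm\in\Theta$ and
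$$
|b_+(x)-b_-(x)|\ge ch^s. \tag{7}
$$
All constants below are uniform in $h\le h_0$.

For $A\in\{\mathrm{Id},A_+,A_-\}$, let $Q_t^A(z,\cdot)$ be the law of $(X_t,Y_t)$ started from $z$. Let $\mu^A_t=dz\,Q_t^A(z,\cdot)$. We record three facts.

*Time reversal.* The invariant law is uniform. The reversed stationary process corresponds to $A^\top$, which is again one of the three matrices. Each regulator is a limit of normalized occupation times near its face, so its total increment is unchanged by reversal. Hence
$$
dz\,Q^A_t(z,dz',dy)=dz'\,Q_t^{A^\top}(z',dz,dy). \tag{8}
$$

*Matching moments.* By the divergence theorem, $\gamma_j=\int\mathcal Aq_j=1$ in all three models. Moreover,
$$
\lim_{t\to\infty}t^{-1}\operatorname{Cov}(Y_t)\ \text{ is the same under }A_+\text{ and }A_-. \tag{9}
$$
For $d\ge2$ this follows from (8), since $A_+^\top=A_-$. For $d=1$, (3) gives $A\chi_L'=z-1$ and $A\chi_R'=z$. By (4), the limit has entries $2\int(1\pm\psi_h)(A\chi_j')(A\chi_l')$. These do not depend on the sign, because $\psi_h$ annihilates quadratics.

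*Comparison with zero drift.* For $d=1$, put $\varsigma=\int_0^1A^{-1/2}$ and $\phi(z)=\varsigma^{-1}\int_0^zA^{-1/2}$, so that $\varsigma,\phi'\in[1/2,2]$. For $d\ge2$, put $\varsigma=1$ and $\phi(z)=z$. Then $(\phi(X_{\varsigma^2t}),Y_{\varsigma^2t}/\varsigma)$ solves (1) with $a\equiv1$ and a drift bounded by $C$. Call its kernel $\tilde Q_t$. For $0\le F\le1$, $t\le8$ and $p>1$, Girsanov's theorem and Hölder's inequality give
$$
\tilde Q_tF\le C_p(Q_t^{\mathrm{Id}}F)^{1/p},\qquad Q_t^{\mathrm{Id}}F\le C_p(\tilde Q_tF)^{1/p}. \tag{10}
$$

**Lemma 8.** *For $t\in[1,2]$ and $z\in D$,*
$$Q^A_t(z,dz',dy)\ge c\,1_{[5/2,\,7/2]^{2d}}(y)\,dz'\,dy.$$

**Proof.** First take $d=1$ and $A=\mathrm{Id}$, and start at $0$. We use three objects from excursion theory:

- $\Lambda_l$ is the defective law of the time at which $L$ reaches $l$, on the event that $1$ has not yet been hit;
- $\mathsf m$ is the distribution of the hitting time of $1$ under the excursion measure;
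- $e_t(\cdot)$ is the entrance density of excursions killed at $1$, which is positive and continuous on $(0,\infty)\times(0,1)$.

By the compensation formula, the paths that cross the interval exactly once give $(X_t,L_t,R_t)$ the subdensity
$$(z',y_1,y_2)\mapsto\int_{[0,t)} e_{t-t'}(1-z')\,(\Lambda_{y_1}*\mathsf m*\Lambda_{y_2})(dt').$$
For each $\varepsilon>0$ we have $\mathsf m[0,\varepsilon]>0$, and $\Lambda_l[0,\varepsilon]\ge\Lambda_4[0,\varepsilon]>0$ for $l\le4$.

From an arbitrary starting point, first wait for a visit to $\{0,1\}$ and use symmetry. It follows that $Q_t^{\mathrm{Id}}(z,\cdot)$ dominates a positive multiple of Lebesgue measure on $[\varepsilon,1-\varepsilon]\times(0,4]^2$, uniformly in $z$ and $t\in[1/8,4]$. By independence of the coordinates, the corresponding statement holds for every $d$.

Now let $A$ be general, $t\in[1,2]$ and $\beta=4^{-d-1}$. By (10), every subset of $D\times[1,2]^{2d}$ of Lebesgue measure at least $\beta$ has $Q^A_{t/2}(z,\cdot)$-mass at least $c$. Let $q(z,\cdot)$ be the density of the absolutely continuous part of this law. Then $q(z,\cdot)\ge c$ on $D\times[1,2]^{2d}$, outside a set of measure at most $\beta$. The same holds for the density $q^*$ associated with $A^\top$.

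By (8) and the Markov property, $Q_t^A(z,\cdot)$ dominates the density
$$(z',y)\mapsto\iint q(z,v,y')\,q^*(z',v,y-y')\,dv\,dy'.$$
For $y\in[5/2,7/2]^{2d}$, the set of $y'$ with both $y'$ and $y-y'$ in $[1,2]^{2d}$ has measure at least $4^{-d}$. The integral is therefore at least $c^2(4^{-d}-2\beta)$. $\square$

**Lemma 9.** *For each $p>1$ there are $\varrho>0$ and $C_p$ with the following property. If $0\le F\le1$, $z\in B$ and $0<t\le2$, then*
$$Q^A_{t'}F(z')\le C_p\big(Q^A_tF(z)\big)^{1/p}\qquad\text{whenever }\ (1-\varrho^2)t\le t'\le t,\quad |z'-z|\le\varrho\sqrt t.$$

**Proof.** The regulators are constant while $X$ is in the interior. So $v(t,z)=Q_t^{\mathrm{Id}}F(z)$ solves the heat equation there, and $0\le v\le1$. By approximation we may assume $v>0$.

The estimate of Souplet and Zhang [17] concerns a solution $0<v\le1$ in a cylinder of radius $r$ and duration $T$. It states that
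$$|\nabla v|/v\le C(r^{-1}+T^{-1/2})(1-\log v)$$
in the cylinder of half that radius and duration with the same top. Thus $|\nabla\log(1-\log v)|\le C/\sqrt t$ on a fixed compact subset of the interior, for $t\le8$.

For small $\varrho$ this gives $v(t,z')\le e\,v(t,z)^{1/p}$. The parabolic Harnack inequality at scale $\sqrt{t-t'}$ gives $v(t',z')\le Cv(t,z')$. This proves the lemma for $\mathrm{Id}$, with any compact subset of the interior in place of $B$. For $A_\pm$, combine it with both inequalities in (10), using the exponent $p^{1/3}$ each time. $\square$

Let $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Define $H_w^2$ by inserting the weight $w(y)=(1+|y|)^{16}$ in this integral, where $y$ is the total regulator increment. Put
$$\eta=h^{s+2+d/2}.$$

**Lemma 10.** *For $\bar t\in[1,2]$, we have $H_w(\mu_{\bar t}^{A_+},\mu_{\bar t}^{A_-})\le C\eta$.*

**Proof.** It suffices to compare $A=A_\pm$ with $\mathrm{Id}$. Start from the uniform law, follow $A$ until time $t$, and follow $\mathrm{Id}$ afterwards. Let $m_t$ be the resulting law of $(X_0,X_{\bar t},Y_{\bar t})$. For a Borel set $E$, put
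$$\Phi_{t,t'}(z,z')=\iint1_E(v,v',y+y')\,Q_t^{A^\top}(z,dv,dy)\,Q^{\mathrm{Id}}_{t'}(z',dv',dy'),$$
and write $\Phi=\Phi_{t,\bar t-t}$. By (8), $m_t(E)=\int_D\Phi(z,z)\,dz$.

*The derivative of $m_t$.* Let $u(t,z;v,y)=\int1_E(v,v',y+y')\,Q^{\mathrm{Id}}_{\bar t-t}(z,dv',dy')$. Under $A$, the process
$$u(t,X_t;X_0,Y_t)-\int_0^t\operatorname{div}\big((A-\mathrm{Id})\nabla u\big)(t',X_{t'};X_0,Y_{t'})\,dt'$$
is a martingale on $[0,\bar t)$. Indeed, while $X$ is in the interior this is Itô's formula, and while $X$ is outside $O_h$ it is the Markov property of the model $\mathrm{Id}$. The two cases are joined by successive exit times.

Take expectations, use (8), and integrate by parts along the diagonal $z=z'$. This gives
$$
\dot m_t(E)=-\int\sum_{i,j}(A-\mathrm{Id})_{ij}(z)\,(\partial_{z_i}\partial_{z_j'}\Phi)(z,z)\,dz=\int\psi_h(z)g_t(z)\,dz .
$$
Here $g_t$ is a linear combination of the displayed mixed derivatives, with coefficients bounded in $C^2$. For $d=1$ we have used $A_\pm-1=\mp\psi_hA_\pm$.

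*A bound on the derivative.* In the interior, $\Phi_{t,t'}(z,z')$ solves a parabolic equation with uniformly Lipschitz coefficients in $(t,z)$, and the heat equation in $(t',z')$. Apply Lemma 9 in each pair of variables, with $p^2=4/3$. Then apply the scaled interior $C^{2,1/2}$ Schauder estimate in each pair. This is legitimate because derivatives and differences in one pair still solve the equation in the other.

Write $t_*=\min(t,\bar t-t)$, and note that the larger of these two times is at least $1/2$. For each $z\in O_h$ we obtain, on the ball of radius $\varrho\sqrt{t_*}/2$ about $z$,
$$|g_t|\le Ct_*^{-1/2}\,\Phi(z,z)^{3/4},\qquad [\nabla g_t]_{1/2}\le Ct_*^{-5/4}\,\Phi(z,z)^{3/4},$$
where $[\cdot]_{1/2}$ is the Hölder seminorm.

If $4h\le\varrho\sqrt{t_*}$, this ball contains $O_h$. We then use the second bound and the orthogonality of $\psi_h$ to affine functions. Otherwise we use the first bound. In both cases,
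$$
|\dot m_t(E)|\le\omega(t)\int_{O_h}\Phi(z,z)^{3/4}dz,\qquad \omega(t)=Ch^{s+1}t_*^{-1/2}\min\big(1,h/\sqrt{t_*}\big)^{3/2}.
$$
Note that $\int_0^{\bar t}\omega\le Ch^{s+2}$. The bound is uniform in $E$, and $m_t$ is weakly continuous at both endpoints. So $m_t(E)$ is absolutely continuous on all of $[0,\bar t]$.

*From sets to Hellinger distance.* By (4), the regulators have uniform Gaussian tails up to time $2$. For $E\subset\{|y|\ge k\}$, this fact and Hölder's inequality give
$$
|\dot m_t(E)|\le C\omega(t)\min\big(h^de^{-k},\ h^{d/4}m_t(E)^{3/4}\big). \tag{11}
$$
Take a finite partition $(E_i)$ of the shell $\{k\le|y|<k+1\}$, and put $f_i=m_t(E_i)$. By (11), $\dot f_i=0$ whenever $f_i=0$.

For $\beta>0$, let $S(\beta)$ be the sum of those $\dot f_i$ that exceed $\beta f_i$. The union of the corresponding cells has mass at most $S(\beta)/\beta$. Hence (11) yields
$$S(\beta)\le Ch^d\min(\omega e^{-k},\,\omega^4\beta^{-3}),$$
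and therefore
$$\sum_{\dot f_i>0}\frac{\dot f_i^2}{f_i}=\int_0^\infty S(\beta)\,d\beta\le C\omega^2h^de^{-2k/3}.$$
The negative $\dot f_i$ are treated in the same way. It follows that
$$\Big(\sum_i\big(\sqrt{m_{\bar t}(E_i)}-\sqrt{m_0(E_i)}\big)^2\Big)^{1/2}\le\frac12\int_0^{\bar t}\Big(\sum_i\frac{\dot f_i^2}{f_i}\Big)^{1/2}dt\le C\eta e^{-k/3}.$$
The supremum over partitions is the Hellinger distance on the shell. Square, multiply by $(2+k)^{16}$ and sum over $k\ge0$. $\square$

The next lemma measures how much information is lost when a long sum is added to an observation. Fix a smooth probability density $\nu$ supported in $[5/2,7/2]^{2d}$, such that $\nabla\nu/\nu$ has all moments under $\nu$. A translated and rescaled multiple of $\exp(-1/(1-|y|^2))1_{|y|<1}$ will do. A colon denotes the scalar product of matrices.

**Lemma 11.** *Let $S$ be a sum of $K\ge3$ independent variables with density $\nu$. Let $f$ be its density and $\Xi=\partial^2f(S)/f(S)$. Let $V$ be independent of $S$, and let $g=g(V)$ have mean zero. Put $\mathfrak m=\mathbb E(1+|V|)^8$ and $\|g\|_w^2=\mathbb E[g^2w(V)]$. Then $\|\Xi\|_4\le C/K$, and:*

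(a) $\big\|\mathbb E[g\mid V+S]\big\|_2\le C\mathfrak mK^{-1/2}\|g\|_w$.

(b) *If also $\mathbb E[gV]=0$, and $\Upsilon=\mathbb E[gVV^\top]$, then*
$$\big\|\mathbb E[g-\tfrac12\Upsilon:\Xi\mid V+S]\big\|_2\le C\mathfrak mK^{-3/2}\|g\|_w.$$

**Proof.** Choose three disjoint groups of $\lfloor K/3\rfloor$ summands. Let $\bar s_l$ be the average of $\nabla\nu/\nu$ over group $l$. For $j\le3$, differentiating the convolution gives
$$\partial^jf(S)/f(S)=\mathbb E[\bar s_1\otimes\dots\otimes\bar s_j\mid S].$$
The $\bar s_l$ are independent averages of centred variables. So, for $p\ge2$,
$$
\int|\partial^jf/f|^pf\le C_pK^{-jp/2},\qquad j\le3. \tag{12}
$$
This includes the bound on $\Xi$.

Put $r=K^{1/4}$. Call $y$ *good* if $\sup f\le2\inf f$ on the ball of radius $r$ about $y$, and *bad* otherwise. Fix $p>\max(12,2d)$. At a bad point, the supremum of $f^{1/p}$ on the ball is at most a constant times its oscillation there. Morrey's inequality for $f^{1/p}$, integrated in $y$, and (12) give
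$$\int_{\rm bad}\ \sup_{|v|\le r}f(y-v)\,dy\le Cr^p\int|\nabla f^{1/p}|^p\le CK^{-3}.$$
In particular, $\mathbb P(v+S\text{ is bad})\le CK^{-3}$ whenever $|v|\le r$.

We prove (b). Normalize $\|g\|_w=1$, so that $|\Upsilon|\le1$. Put $\zeta=g-\frac12\Upsilon:\Xi$ and $E=\{|V|\le r\}$. Then $\mathbb P(E^c)\le\mathfrak mK^{-2}$. If $\mathbb P(E)<1/2$, then $\mathfrak m\ge K^2/2$ and the claim is trivial. So assume $\mathbb P(E)\ge1/2$. Independence and the preceding bounds give
$$\|\zeta1_{E^c}\|_2+\|\zeta1_E1_{\{V+S\text{ bad}\}}\|_2\le C\mathfrak mK^{-3/2}.$$

At a good point $y$, the density of $V+S$ is at least $f(y)/4$. The product of this density with $\mathbb E[\zeta1_E\mid V+S=y]$ is
$$
\mathbb E\Big[\Big(g\,f(y-V)-\tfrac12\Upsilon:\partial^2f(y-V)\Big)1_E\Big]. \tag{13}
$$
It vanishes at good points with $f(y)=0$. It remains to bound (13) in $L^2(1_{\rm good}\,dy/f)$.

Expand $f(y-V)$ to second order and $\partial^2f(y-V)$ to order zero about $y$. Up to numerical factors, the coefficients of $f(y)$, $\nabla f(y)$ and $\partial^2f(y)$ are
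$$\mathbb E[g1_E],\qquad\mathbb E[gV1_E],\qquad\mathbb E[gVV^\top1_E]-\Upsilon\,\mathbb P(E).$$
By the moment conditions, each is at most $r^{-6}+\mathbb P(E^c)\le2\mathfrak mK^{-3/2}$ in size. The three functions have bounded norms by (12).

The remainder is at most
$$C\,\mathbb E\Big[(|g||V|^3+|V|)\,1_E\int_0^1|\partial^3f(y-uV)|\,du\Big].$$
For $|v|\le r$, goodness and (12) show that $\partial^3f(\cdot-v)$ has norm at most $CK^{-3/2}$. Minkowski's inequality now proves (b).

For (a), take $\zeta=g$ and expand $f(y-V)$ only to order zero. The remainder then involves $\nabla f$, which gives $K^{-1/2}$. $\square$

**Lemma 12.** *For all $\Delta\ge1$, we have $H^2(\mu_\Delta^{A_+},\mu_\Delta^{A_-})\le C\eta^2/\Delta$.*

**Proof.** *Splitting.* Put $\ell=\lfloor\Delta\rfloor$, $\bar t=\Delta/\ell$ and $Q^\pm=Q_{\bar t}^{A_\pm}$. By Lemma 8 there is a constant $\epsilon\in(0,1/2)$ with $Q^\pm\ge2\epsilon\,dz'\,\nu(y)dy$. Write
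$$Q^\pm=\epsilon\,dz'\,\nu(y)dy+(1-\epsilon)\bar Q^\pm.$$
The Markov kernels $\bar Q^\pm$ preserve the uniform law. They satisfy $Q^\pm/2\le\bar Q^\pm\le2Q^\pm$, and their difference is $(Q^+-Q^-)/(1-\epsilon)$. Hence Lemma 10 gives $H_w(dz\,\bar Q^+,dz\,\bar Q^-)\le C\eta$.

At each of the $\ell$ steps, toss an independent coin with success probability $\epsilon$ to choose between the two parts of $Q^\pm$. The $K$ successes divide the other steps into runs of lengths $j_0,\dots,j_K\ge0$. Given the coins, the runs are independent and each starts from the uniform law. Moreover,
$$Y_\Delta=V_0+\dots+V_K+S,$$
where $V_i$ is the increment over run $i$, and $S$ is an independent sum of $K$ variables with density $\nu$. The state $X_0$ is the start of the first run, and $X_\Delta$ is the end of the last.

*A single run.* Let $\rho_j^\pm$ be the law of the start, end and increment of a run of length $j$. Then
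$$
H_w(\rho_j^+,\rho_j^-)\le C\eta j^9. \tag{14}
$$
To see this, replace $\bar Q^+$ by $\bar Q^-$ one step at a time, and use $w(y_1+\dots+y_j)\le j^{15}\sum_lw(y_l)$. The state entering the altered step is uniform. Given that step, every other $w(y_l)$ has bounded mean, by $\bar Q^\pm\le2Q^\pm$ and, for earlier steps, by (8). So each of the $j$ replacements costs at most $C\eta j^8$. For the same reason, the mean of $(1+|V|)^8$ given the start, or given the end, is at most $C(1+j)^8$.

The increment has the same mean under $\rho_j^+$ and $\rho_j^-$, because $\gamma$ is the same. Put $\Upsilon_j=\int VV^\top d(\rho_j^+-\rho_j^-)$. By (14), $|\Upsilon_j|\le C\eta j^9$. We claim that
$$
\sum_{j\ge0}\epsilon(1-\epsilon)^j\,\Upsilon_j=0. \tag{15}
$$
Indeed, run the same construction for $\ell'$ steps. The difference between the two covariance matrices of $Y_{\ell'\bar t}$ is $\mathbb E\sum_i\Upsilon_{j_i}$. Divided by $\ell'$, this tends to $\epsilon$ times the left side of (15) as $\ell'\to\infty$. By (9), the limit is zero.

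*Interpolation.* For $0<u<1$, give the runs the laws $u\rho_j^++(1-u)\rho_j^-$. Reveal the coins as well as $(X_0,X_\Delta,Y_\Delta)$, and let $\mathcal I(u)$ be the Fisher information of this observation. Its density is a polynomial in $u$, and
$$
H(\mu_\Delta^{A_+},\mu_\Delta^{A_-})\le\frac12\int_0^1\sqrt{\mathcal I(u)}\,du. \tag{16}
$$
Put $\eta_u=\eta/\sqrt{u(1-u)}$.

Fix coins with $K\ge\max(3,\epsilon\ell/2)$. Keep only $(X_0,V_0)$ from the first run, $(X_\Delta,V_K)$ from the last, and $V_i$ from each inner run. Let $g_i$ be the score in $u$ of what is kept from run $i$. By (14), $\|g_i\|_w\le C\eta_uj_i^9$. The score of the observation is the conditional expectation of $\sum_ig_i$.

For an inner run,
$$\mathbb Eg_i=0,\qquad \mathbb E[g_iV_i]=0,\qquad \mathbb E[g_iV_iV_i^\top]=\Upsilon_{j_i}.$$
The observation is a function of $V_i+S$ and of the other runs, which are independent of $(V_i,S)$. So Lemma 11(b) applies, with the same $\Xi$ for all inner runs.

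For the first run, $\mathbb E[g_0\mid X_0]=0$, since $X_0$ is uniform in both models. We apply Lemma 11(a) conditionally on $X_0$. The last run is treated conditionally on $X_\Delta$.

Given the coins, the $L^2$ norm of the observed score is therefore at most
$$
\frac{C\eta_u}{\ell^{1/2}}\big((1+j_0)^{17}+(1+j_K)^{17}\big)+\frac{C\eta_u}{\ell^{3/2}}\sum_{0<i<K}(1+j_i)^{17}+\frac C\ell\Big|\sum_{0<i<K}\Upsilon_{j_i}\Big|. \tag{17}
$$

Now average over the coins. The lengths $j_0$ and $j_K$ have geometric tails. The inner lengths form an initial segment, with fewer than $\ell$ terms, of an independent geometric sequence. By (15) and Doob's maximal inequality, the last sum in (17) has $L^2$ norm at most $C\eta\sqrt\ell$. Thus (17) has $L^2$ norm at most $C\eta_u/\sqrt\ell$.

The remaining coin sequences have probability at most $Ce^{-c\ell}$. For each of them, (14) bounds the norm of the score of the complete runs by $C\eta_u\ell^{10}$. Hence $\mathcal I(u)\le C\eta_u^2/\ell$, and (16) proves the lemma. $\square$

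**Proof of Theorem 2.** In any dimension, define
$$u_i=\chi_{R^i}/\gamma_{R^i}-\chi_{L^i}/\gamma_{L^i},\qquad i=1,\dots,d.$$
By (3), $\mathcal Au_i=0$. On both faces $z_i\in\{0,1\}$ we have $\partial_iu_i>0$, and $\partial_iu_l=0$ for $l\ne i$.

We first show that $\Gamma_\theta$ is injective if the vectors $\nabla u_i(x)$ are linearly independent. Suppose that $\Gamma_\theta(\alpha,v)=0$, and put $v'=v-\alpha b(x)/a(x)$. By (3),
$$\alpha\gamma_j/a(x)+v'\cdot\nabla\chi_j(x)=0\qquad\text{for all }j.$$
Hence $v'\cdot\nabla u_i(x)=0$ for all $i$. So $v'=0$, and then $\alpha=0$ and $v=0$.

For $d=1$, independence holds because $u_1'(x)=u_1'(0)\exp(-\int_0^xb/a)>0$.

For $d=2$, take $\xi\in\mathbb R^2\setminus\{0\}$. Put $u=\xi_1u_1+\xi_2u_2$ and $F_\xi=\partial_1u-\mathrm i\,\partial_2u$. Then $F_\xi\in W^{1,p}(D)$ for all finite $p$, and
$$|\bar\partial F_\xi|=\tfrac12|\nabla^2u|\le C|F_\xi|.$$
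By the similarity principle [20], such a function is the product of a holomorphic function and a function that is continuous and nowhere zero on $D$. The boundary conditions show that $F_\xi\not\equiv0$. So its interior zeros are isolated and have positive index.

Suppose that $\xi_1\xi_2\ne0$. At each point of $\partial D$, either $\xi_1\partial_1u>0$ or $\xi_2\partial_2u>0$. Therefore $F_\xi(\partial D)$ avoids the closed ray $\{-t(\xi_1-\mathrm i\xi_2):t\ge0\}$. Its winding number is zero, so $F_\xi$ has no zeros.

If $\xi_1\xi_2=0$, an interior zero would have positive index and would persist for nearby $\xi$. This has just been excluded. Thus $\nabla u_1(x)$ and $\nabla u_2(x)$ are independent.

It remains to prove uniformity. The set $\Theta$ is compact in the uniform norm. Along a convergent sequence in $\Theta$, the bounds in the proof of Lemma 1 make the correctors precompact in $C^1(D)\cap C^2(B)$, and weakly precompact in $W^{2,p}(D)$. Every limit solves the limiting problem (3), whose solution is unique up to constants. Hence $\theta\mapsto\Gamma_\theta$ is continuous, in every dimension. For $d\le2$, the least singular value therefore has a positive minimum. $\square$

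**Proof of Theorem 3.** We may assume that $N$ is large. Note that $(Nh^d)^{-1}\asymp h^{2s+4}$. By (4),
$$
\mathbb E|\hat\gamma-\gamma|^2\le C/(n\Delta). \tag{18}
$$

For the pilot, apply Lemma 7 conditionally on $\mathcal F_{t_{n_1}}$. The gap of one step between successive pairs gives the density condition. By (4) and (5),
$$f=\chi-P_{J\Delta}\chi+J\Delta(\gamma-\hat\gamma),\qquad v=CJ\Delta.$$
The number of pairs is of order $n/J$. Use Lemma 1(c) on each cube, and the boundedness of $\chi$ when a fit is set to zero. This gives
$$\mathbb E\|\tilde\chi-\chi\|^2_{L^2(B)}\le C\Big(h^{2s+4}+e^{-2\lambda J}+\frac{J^2}{N}+\frac{J^2}{Nh^d}\Big)\le CJ^2h^{2s+4}\le Ch^{2s}.$$
Put $e=\tilde\chi-\chi$ and $\varepsilon=\Delta|\hat\gamma-\gamma|+\|e\|_{L^2(B)}$. With (18), we get $\mathbb E\varepsilon^2\le Ch^{2s}$.

For Step 3, let the process continue beyond $t_n$. Each $\tau_i-k_i$ is conditionally dominated by a geometric variable with success probability $c_0|B|$. So $\mathbb P(\tau_m>n)\le C/n$. Since $\Gamma_\theta$ is bounded, this event contributes at most $C/n$ to the mean square error of $\hat\Gamma$.

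Condition on $\mathcal F_{t_{2n_1}}$, which fixes $\hat\gamma$ and $e$. Let $\tau=\min\{k\ge0:X_{t_k}\in B\}$. Optional stopping in (4) shows that the regression function in Step 3 is
$$f=\chi+P_\Delta g,\qquad g(z)=\mathbb E_z\big[(\gamma-\hat\gamma)\Delta(1+\tau)+e(X_{t_\tau})\big].$$
From any starting point, the first sampled position in $B$ at a positive time has a density bounded by $C$. Hence $\|g\|_{L^1}\le C\varepsilon$, and Lemma 7 applies with $v=C(\Delta+\varepsilon^2)$. By Lemma 1(a), $\|P_\Delta g\|_{C^2(B)}\le C\varepsilon$.

Let $I$ be the cube containing $x$. Take for $q$ the polynomial of Lemma 1(c) plus the first-order Taylor polynomial of $P_\Delta g$ at $x$. Then
$$\sup_I|f-q|\le Ch^2(h^s+\varepsilon),\qquad|\partial^j(q-\chi)(x)|\le C(h^s+\varepsilon)\quad(j=1,2).$$
Lemma 7 now gives
$$
\mathbb E|\hat\Gamma-\Gamma_\theta|^2\le C\Big(h^{2s}+\mathbb E\varepsilon^2+\frac{\Delta+\mathbb E\varepsilon^2}{nh^{d+4}}\Big)\le Ch^{2s}. \tag{19}
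$$

Finally, write $\hat\theta=(\hat a_n(x),\hat b_n(x))$. Theorem 2, equation (6) and the minimizing property of $\hat\theta$ give
$$\kappa|\hat\theta-\theta(x)|\le|\Gamma_\theta\hat\theta-\gamma|\le C\big(|\hat\Gamma-\Gamma_\theta|+|\hat\gamma-\gamma|\big).$$
The theorem follows from (18) and (19). $\square$

**Proof of Theorem 4.** Let $\mathbb P_k^\pm$ be the laws of the data up to $t_k$ under $\theta_\pm$. By the Markov property,
$$H^2(\mathbb P^+_{k+1},\mathbb P^-_{k+1})-H^2(\mathbb P^+_k,\mathbb P^-_k)=\int H^2\big(Q_\Delta^{A_+}(X_{t_k},\cdot),Q_\Delta^{A_-}(X_{t_k},\cdot)\big)\sqrt{d\mathbb P_k^+\,d\mathbb P_k^-}.$$
Bound the geometric mean by the arithmetic mean, and recall that $X_{t_k}$ is uniform in both models. The right side is then at most $H^2(\mu^{A_+}_\Delta,\mu^{A_-}_\Delta)$. By Lemma 12,
$$H^2(\mathbb P_n^+,\mathbb P_n^-)\le C\,\frac n\Delta\,h^{2s+4+d}.$$

Take $h=c\min(1,\Delta/n)^{1/(2s+4+d)}$, with $c\le h_0$ so small that this is at most $1/4$. The total variation distance is then at most $1/2$. By Le Cam's two-point bound, every estimator has risk at least $|b_+(x)-b_-(x)|/4$ in one of the two models. Now use (7). For $d\ge2$, both models have $a\equiv1$ and divergence-free drift. $\square$

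**Proof of Theorem 5.** Use $\theta_\pm$ with $h=h_0$. By Lemma 1(a), both transition densities at time $\Delta$ are at least $c_0$ and lie within $Ce^{-\lambda\Delta}$ of $1$. As in the previous proof, the squared Hellinger distance between the laws of $(X_{t_k})_{k\le n}$ is at most $Cne^{-2\lambda\Delta}$. This is at most $1/4$ if the constant in the hypothesis is large enough. The two-point bound and (7) finish the proof. $\square$

**Proof of Theorem 6.** The proof of Theorem 3 used $d\le2$ only to obtain $\kappa$, so it applies to $\Theta_\kappa$.

Suppose that $b=0$. Then $u_i$ is harmonic, with constant normal derivative on the two faces $z_i\in\{0,1\}$ and zero normal derivative elsewhere. By the divergence theorem and uniqueness for the Neumann problem, $u_i$ is a positive multiple of $z_i$ plus a constant. So the gradients $\nabla u_i(x)$ are independent, and $\Gamma_{(a,0)}$ is injective.

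By continuity of $\theta\mapsto\Gamma_\theta$, the set $\Theta_\kappa$ contains a neighbourhood of $(1,0)$ in $\Theta$ when $\kappa$ is small. It therefore contains $\theta_\pm$ if $h_0$ is small, and the lower bound follows. The same continuity shows that $\bigcup_\kappa\Theta_\kappa$ is open.

Finally, fix $p>d$ and let $\mathcal A_t$ be the generator of $(a,tb)$. Consider the map
$$(v,\gamma)\mapsto\mathcal A_tv-\gamma,\qquad \Big\{v\in W^{2,p}(\mathbb T):\int v=0\Big\}\times\mathbb R\longrightarrow L^p(\mathbb T).$$
It is Fredholm of index zero, and it is injective by ergodicity. So it is invertible for every real $t$. It is also affine in $t$, so its inverse is real analytic in $t$. Hence $\det(\nabla u_1(x),\dots,\nabla u_d(x))$ is real analytic in $t$. It is nonzero at $t=0$, so it has only finitely many zeros in $[0,1]$. $\square$

## 4. Several Examples

**1. One buffer with unknown volatility.** For $d=1$, the system (6) has the explicit solution
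$$a=\frac{\gamma_L\chi_R'-\gamma_R\chi_L'}{\chi_L''\chi_R'-\chi_R''\chi_L'},\qquad b=\frac{\gamma_R\chi_L''-\gamma_L\chi_R''}{\chi_L''\chi_R'-\chi_R''\chi_L'}.$$
For fixed $\Delta$, the minimax exponent $s/(2s+5)$ equals the one found in [10] without regulators, for $L^2$ loss. The gain appears when $\Delta$ grows. With Lipschitz coefficients and $\Delta=\sqrt n$, the risk is of order $n^{-1/14}$ with the regulators, and it stays bounded away from zero without them.

**2. A vortex in the square.** Let $a\equiv1$ and $b=(-\partial_2\Psi,\partial_1\Psi)$, where $\Psi$ is smooth and supported in the open square. For every $\Psi$, the invariant law is uniform and all four regulators have mean rate one. By (8), reversing the rotation does not even change the law of $Y_\Delta$. Nevertheless, the dependence between the regulator increments and the sampled states gives $b(x)$ at the rate $(\Delta/n)^{s/(2s+6)}$.

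**3. One buffer with known constant volatility.** In this case of the model of [11], $\pi(z)$ is proportional to $\exp(2\sigma^{-2}\int_0^zb)$. (The exponent is printed with the opposite sign in [11, Lemma 1].) Hence $b=\sigma^2\pi'/(2\pi)$ can be estimated from the states at any step, as noted for fixed steps in [10]. Our lower bounds do not apply to this submodel.

## 5. Conclusion

When the regulators are recorded, $n$ inspections at step $\Delta\ge1$ have effective sample size $n/\Delta$ for estimating the drift. In dimensions one and two, this gives the exact order of the pointwise minimax risk, with no reversibility, smallness or spectral assumption. In higher dimensions it gives the same order under a generic rank condition.

Our estimator uses the constants of the class, and our bounds concern interior points. Adaptation, estimation at the barriers, one-sided barriers and the rank of $\Gamma_\theta$ for every drift in dimension three are left for further work.
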